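\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\St}{\mathsf{S}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}

\title{Time-Optimal Interception by Dubins Vehicles in Convex Arenas:\\ A Sharp Threshold at Three Turning Radii}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the free plane, four path types suffice for a Dubins vehicle of turning radius $\rho$ to intercept a target with known motion in minimum time. In a convex arena, eight arcs and segments suffice if the target is at rest. We determine when such a finite description survives with both a wall and a moving target. Call a convex arena $R$-round if it is a union of disks of radius $R$. For every $R<3\rho$ and every speed ratio $\nu\in(0,1)$, we construct a smooth $R$-round arena, a starting configuration on its wall, and a target with constant velocity of speed $\nu$ for which the optimal path is unique and switches infinitely often. In every disk of radius strictly between $\rho$ and $3\rho$, we give an instance whose only optimal path follows the wall, so it does not consist of minimum-radius arcs and segments. Conversely, in a $3\rho$-round arena any feasible path can be replaced by one with the same end configurations, the same length, and at most an absolute number of such arcs and segments. This number is large and is not optimized. Thus the class of $R$-round arenas has a finite sufficient family of path types if and only if $R\ge3\rho$.
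\end{abstract}

\section{Introduction}

A Dubins vehicle moves forward at constant speed and cannot turn with radius less than $\rho$. Exact guidance methods for it usually begin with a theorem that confines an optimal path to finitely many types, each made of segments and arcs of radius $\rho$. Six types suffice between two configurations \cite{Dubins}, and four suffice when the final heading is free \cite{BB}.

In the Minimum-Time Intercept Problem (MTIP), the destination is a target moving along a known trajectory. Meyer, Isaiah and Shima \cite{Meyer} observed that the solution need not be a shortest path to the intercept point. Zheng et al.\ \cite{Zheng} proved that the four types $\RR\St$, $\LL\St$, $\RR\LL$, $\LL\RR$ nevertheless remain sufficient. They used the fact that the lengths of the paths to certain points form a set $[F,L^-]\cup[L^+,\infty)$ \cite{Ding}, and showed that the intercept time is an endpoint of this set. The endpoint $L^-$ belongs to a path that is locally \emph{longest}. Buzikov and Galyaev \cite{BG1,BG2} treated free and prescribed final headings through the reachable sets of \cite{CH,Patsko}. The attainable lengths between two configurations were found in \cite{Elong}. All of these results concern the free plane.

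A convex wall does little harm when the destination is fixed. Agarwal et al.\ \cite{Agarwal} proved that inside a convex polygon there is a shortest path with at most eight pieces, however many edges the polygon has. Ahn et al.\ \cite{Ahn} showed that five pieces reach every reachable point. Interception among circular obstacles has been studied computationally, for example in \cite{Rizvi}. We know of no structure theorem for a moving target in a convex arena, although \cite{Zheng} and \cite{Agarwal} together suggest that finitely many types should suffice.

We show that they do not, and we find the exact restriction on the wall that restores a finite family. If the wall's radius of curvature is allowed to fall below $3\rho$ by any amount, the unique solution can have infinitely many switches (Theorem~\ref{th:negative}). In these examples the wall is smooth, the pursuer starts on it, and the target has constant velocity of any prescribed speed between zero and the pursuer's. If the radius of curvature is at least $3\rho$ everywhere, a universally bounded number of pieces suffices for every continuous target motion (Theorem~\ref{th:positive}). The obstruction comes from the branch $L^-$ of \cite{Zheng}. A pursuer that must lose time can either weave or take the outside lane along the wall, and these two options tie at radius $3\rho$.

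The closest earlier work on upper bounds for the length of curves of bounded curvature is that of Howard and Treibergs \cite{HT}, who proved reverse isoperimetric and extremal theorems for closed curves. Comparing such a curve with a circle is in the spirit of their work, and we claim no priority for that comparison by itself. Infinitely many boundary contacts are also known in other state-constrained problems \cite{Robbins}. Our main tool is a pair of coordinates for the center of the right turning circle. In these coordinates the required length bound along a noncircular wall becomes the triangle inequality.

Section~\ref{se:pre} states the problem. Section~\ref{se:neg} gives the construction, and Section~\ref{se:pos} shows that $3\rho$ is sharp. Section~\ref{se:ex} discusses disks and polygons. The proofs are in the appendices.

\section{Preliminary}\label{se:pre}

\subsection{Problem formulation}

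We scale length and time so that the pursuer's speed and $\rho$ both equal $1$. Put
\[
e(\varphi)=(\cos\varphi,\sin\varphi),\qquad m(\varphi)=(\sin\varphi,-\cos\varphi).
\]
Then $m'=e$, $e'=-m$ and $e(\theta)\cdot m(\varphi)=\sin(\varphi-\theta)$. A \emph{path} is a solution of
\begin{equation}
\dot x=e(\theta),\qquad \dot\theta=u,\qquad |u|\le1,
\end{equation}
with $x\in\mathbb R^2$ and $u$ measurable. Its length equals its duration. A \emph{configuration} is a position together with a heading modulo $2\pi$. An \emph{arena} is a closed convex set $K\subset\mathbb R^2$, and $\partial K$ is its \emph{wall}. A path is \emph{feasible} if it stays in $K$.

\begin{problem}[MTIP in an arena]
Given $K$, an initial configuration and a continuous target trajectory $E:[0,\infty)\to\mathbb R^2$, find a feasible path with $x(t_m)=E(t_m)$ and $t_m$ as small as possible.
\end{problem}

If some feasible path meets the target, a solution exists by the Arzel\`a--Ascoli theorem. We then call the instance \emph{solvable}.

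\subsection{Necessary conditions}

The centers of the left and right turning circles are $c=x-m(\theta)$ and $p=x+m(\theta)$. They satisfy
\begin{equation}\label{eq:centers}
\dot c=(1-u)e(\theta),\qquad \dot p=(1+u)e(\theta).
\end{equation}
Every path obeys the next two conditions. The first converts a constraint on $x$ into a constraint on $c$. The second is classical (see, e.g., \cite{Ahn}).

\begin{lemma}\label{le:center}
Suppose that $|\varphi-\theta(t)|\le\pi/2$ and that the path is defined at time $t'=t+\varphi-\theta(t)$. Then
\[
c(t)\cdot m(\varphi)+1\le x(t')\cdot m(\varphi).
\]
\end{lemma}

\begin{lemma}\label{le:disk}
If $c(0)=0$, then $|x(t)|\ge1$ for $0\le t\le\pi$. If equality holds at some $t\in(0,\pi)$, then $u=1$ almost everywhere on $[0,t]$.
\end{lemma}

\subsection{Notations and definitions}

A \emph{piece} is a segment $\St$, a left arc $\LL$ of radius $1$, or a right arc $\RR$ of radius $1$. A subscript gives its length, which may exceed $2\pi$. A class of instances has a \emph{finite sufficient family} if, for some $N$, each solvable instance in it has a solution made of at most $N$ pieces.

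\begin{definition}
An arena is $R$-round if it is a union of closed disks of radius $R$.
\end{definition}

For a compact arena with a $C^2$ wall, this means that the radius of curvature is everywhere at least $R$, by Blaschke's rolling theorem.

The support function of a compact convex set is $h(\varphi)=\max_z z\cdot m(\varphi)$. Any smooth $2\pi$-periodic $h$ with $h+h''>0$ is the support function of a convex body. Its boundary is the curve $hm+h'e$, whose radius of curvature is $h+h''$.

\begin{lemma}[Agarwal et al.\ \cite{Agarwal}]\label{le:eight}
If two configurations are joined by a feasible path, then some shortest feasible path between them has at most eight pieces.
\end{lemma}

This is proved in \cite{Agarwal} for convex polygons, and it passes to all arenas by approximation (Appendix~\ref{ap:A}). In particular, eight pieces suffice for a stationary target in any arena.

\section{Characterizing the solution near a curved wall}\label{se:neg}

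This section constructs a family of instances and solves them exactly. The proofs are in Appendix~\ref{ap:A}. The number $3$ enters through the following identity.

\begin{lemma}\label{le:three}
The path $\LL_\psi\RR_\psi\LL_\psi$ has the same length and end configurations as a left arc of radius $3$ and angle $\psi$ with the same initial configuration.
\end{lemma}

Fix $\nu\in(0,1)$ and $r_0\in(0,2]$. Since $\pi/4<\arctan(1/\nu)<1/\nu$, we can also fix $\gamma\in(\pi/2,\pi)$ with
\begin{equation}\label{eq:gamma}
\nu\gamma<2,\qquad \nu\tan(\gamma/2)>1.
\end{equation}
Let $\varepsilon>0$. Choose a family of intervals $(a_k,b_k)$, called \emph{gaps}. The family is either empty, or infinite with $0<a_1<b_1<a_2<b_2<\cdots\to\varepsilon$. Let $r$ and $g$ be $C^\infty$ functions, of periods $\pi$ and $2\pi$ respectively, such that:
\begin{description}
\item[(H1)] $r_0\le r\le2$, $\ g\ge0$ and $r-g-g''\ge r_0$;
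\item[(H2)] modulo $2\pi$, the set $\{g>0\}$ is the union of the gaps, and $r=2$ on each gap.
\end{description}
For uniqueness we will also assume:
\begin{description}
\item[(H3)] $r<2$ on $[0,\varepsilon)\setminus\bigcup_k[a_k,b_k]$.
\end{description}

\paragraph{The arena.} Put
\[
q(\varphi)=\int_0^\varphi r(\psi)e(\psi)\,d\psi,\qquad s(\varphi)=\int_0^\varphi r(\psi)\,d\psi,\qquad h=q\cdot m-g.
\]
The curve $q$ is closed because $r$ has period $\pi$. It bounds a convex body $Q$ in the upper half-plane, with support function $q\cdot m$. Since $h+h''=r-g-g''$, the function $h$ is the support function of a convex body $P\subset Q$. The arena $K$ is the set of points within distance $1$ of $P$. Its wall has radius of curvature
\begin{equation}\label{eq:radius}
1+r-g-g''.
\end{equation}
If $g(\varphi)>0$, then $q(\varphi)\notin P$. If $g(\varphi)=0$, then also $g'(\varphi)=0$, so $q(\varphi)\in\partial P$ and $q(\varphi)+m(\varphi)\in\partial K$.

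\paragraph{The reference path.} The pursuer starts at $x(0)=m(0)$ with $\theta(0)=0$, so $c(0)=0$. Consider the curve $q(\varphi)+m(\varphi)$ for $0\le\varphi\le\varepsilon$. Outside the gaps it runs along the wall. Over each gap it is an arc of radius $3$, which we replace by $\LL_\psi\RR_\psi\LL_\psi$ with $\psi=b_k-a_k$. We then append a left turn about $q(\varepsilon)$, up to heading $\gamma$. Call the result $\Gamma^*$. By Lemma~\ref{le:three}, it is a path of length
\[
T=s(\varepsilon)+\gamma.
\]

\paragraph{The target.} The target moves at speed $\nu$ along a diameter of the last turning circle:
\begin{equation}\label{eq:target}
E(t)=q(\varepsilon)+\bigl(1-\nu(T-t)\bigr)m(\gamma).
\end{equation}

Below, ``small $\varepsilon$'' means smaller than a positive number depending only on $\nu,\gamma,r_0$. The symbols $O(\cdot)$ and $o(1)$ refer to $\varepsilon\to0$. They are uniform over the gaps, over $r$ and $g$ satisfying (H1) and (H2), and over the paths considered.

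\begin{lemma}\label{le:feasible}
For small $\varepsilon$, the path $\Gamma^*$ is feasible and meets the target at time $T$, and $E(t)\in K$ for $0\le t\le T$.
\end{lemma}

Call a feasible path from the same initial configuration a \emph{competitor} if it meets the target at a time $t_f\le T$. Every competitor is close to a single left turn.

\begin{lemma}\label{le:local}
There is $\eta=o(1)$ such that, for small $\varepsilon$, every competitor satisfies $|t_f-\gamma|\le\eta$ and
\[
0\le t-\theta(t)\le\eta,\qquad |c(t)|\le\eta,\qquad c(t)\in P\qquad(0\le t\le t_f).
\]
\end{lemma}

The next lemma is the main step. It limits the time that a competitor can lose.

\begin{lemma}\label{le:key}
For small $\varepsilon$, every competitor admits nondecreasing functions $\alpha,\beta$ on $[0,t_f]$, vanishing at $0$, with the following properties:
\begin{description}
\item[(1)] $p=q(\alpha)+2m(\beta)$ and $\alpha\le\theta\le\beta$;
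\item[(2)] $\alpha=o(1)$ and $\beta-\theta=o(1)$;
\item[(3)] the function $D(t)=s(\alpha(t))+2\beta(t)-\theta(t)-t$ is nondecreasing.
\end{description}
\end{lemma}

The intercept condition forces $D\equiv0$, and this leads to the solution.

\begin{theorem}\label{th:exact}
Assume (H1) and (H2), and let $\varepsilon$ be small. Then $t_m=T$, and $\Gamma^*$ solves the MTIP. If (H3) also holds, then $\Gamma^*$ is the only solution.
\end{theorem}

Two choices of $r$ and $g$ give the examples announced in the introduction.

\begin{theorem}\label{th:negative}
Let $0<\nu<1$ and $1<R<3$. There are instances of each of the following kinds. In both, the pursuer starts on the wall, and the target has constant velocity of speed $\nu$ and stays in the arena until it is intercepted.
\begin{description}
\item[(1)] The arena is a disk of radius $R$. The solution is unique, and it is an arc of the wall of positive length followed by a left turn.
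\item[(2)] The arena is compact and $R$-round, with a $C^\infty$ wall of positive curvature. The solution is unique, and it contains infinitely many subpaths of type $\LL\RR\LL$ separated by arcs of the wall.
\end{description}
The arena in (2) can be taken arbitrarily $C^\infty$-close to a disk of radius $3$.
\end{theorem}

Part (2) shows that admitting arcs of the wall as a fourth kind of piece does not restore a finite family.

\section{A finite sufficient family for 3-round arenas}\label{se:pos}

In this section $K$ is $3$-round and may be unbounded. The proofs are in Appendix~\ref{ap:B}. The aim is to simplify a path while keeping its length, so that it still meets the target.

We begin with a fact about the free plane. It describes one side of the region that traps short paths (compare \cite{AR}).

\begin{lemma}\label{le:top}
Let a path be a graph, traversed from left to right, over an interval of length at most $1/100$, with $|\sin\theta|\le1/100$. Then its end configurations are joined by a graph of type $\LL\RR\LL$ that lies on or above it. Some of the three arcs may have length zero.
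\end{lemma}

We call this graph the \emph{top path}. In a $3$-round arena, the top path between two nearby contacts with the wall is at least as long as the original. This is the reason for the next lemma.

\begin{lemma}\label{le:short}
For every feasible path of length at most $1/100$, there is a feasible path of at most $14$ pieces with the same length and end configurations.
\end{lemma}

For long paths we need a place where surplus time can be spent in loops.

\begin{lemma}\label{le:free}
On every feasible path of length at least $10$, there is a time $t\le8$ at which the unit disk centered at $c(t)$ or at $p(t)$ lies in $K$.
\end{lemma}

\begin{theorem}\label{th:positive}
There is an absolute constant $N$ with the following property. For every feasible path in a $3$-round arena, there is a feasible path of at most $N$ pieces with the same length and end configurations. Hence every solvable MTIP in such an arena has a solution with at most $N$ pieces.
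\end{theorem}

The proof gives $N=10^6$, a value that serves only to establish finiteness. Since the final heading is preserved, the theorem also applies when the impact angle is prescribed. Restoring the turning radius and combining Theorems~\ref{th:negative} and~\ref{th:positive}, we obtain the threshold.

\begin{corollary}
Fix $R>0$ and a speed ratio $\nu\in(0,1)$. The class of instances with an $R$-round arena and a constant-velocity target of speed $\nu$ has a finite sufficient family if and only if $R\ge3\rho$. The same holds if arcs of the wall count as pieces, or if all continuous target motions are allowed.
\end{corollary}

\section{Examples}\label{se:ex}

\subsection{Case A: a disk below the threshold}

Take $r\equiv R-1$ and $g\equiv0$, with $1<R<3$. The arena is the disk of radius $R$ centered at $(0,R-1)$, and $q(\varepsilon)=(R-1)(\sin\varepsilon,1-\cos\varepsilon)$. For $\nu=1/2$, the angle $\gamma=3\pi/4$ satisfies \eqref{eq:gamma}. For small $\varepsilon$, the only optimal control against the target \eqref{eq:target} is
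\[
u(t)=\begin{cases}1/R,&0\le t<R\varepsilon,\\ 1,&R\varepsilon\le t\le t_m,\end{cases}
\qquad t_m=\frac{3\pi}{4}+(R-1)\varepsilon.
\]
In the free plane, the control values $0$ and $\pm1$ always suffice.

\subsection{Case B: the critical disk}

Take $r\equiv2$ and $g\equiv0$, so that $R=3$ and (H3) fails. The path $\Gamma^*$ is still optimal. Now replace any family of disjoint subarcs of its wall part as in Lemma~\ref{le:three}. The new path is feasible by the proof of Lemma~\ref{le:feasible}, so it is optimal too. There are thus uncountably many solutions, some with infinitely many switches. Replacing the whole wall part at once gives a solution with three pieces, in agreement with Theorem~\ref{th:positive}.

\subsection{Case C: convex polygons}

The eight-piece bound of \cite{Agarwal} has no analogue for moving targets, even in polygons. Fix $\nu\in(0,1)$ and an instance from Theorem~\ref{th:negative}(1). Let convex polygons $K^j$ decrease to its disk, and keep the initial configuration and the target. Each of these instances is solvable, with $t_m\le T$.

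Suppose that infinitely many of them had a solution with at most $N$ pieces. A subsequence would converge to a competitor in the disk with at most $N$ pieces, contradicting uniqueness. Hence the least number of pieces in a solution tends to infinity with $j$, although the intercept times stay bounded.

\section{Conclusions}

The finite-family property of the MTIP holds throughout the class of $R$-round convex arenas exactly when $R\ge3\rho$. Below this value, an arbitrarily slow target on a straight course can force the pursuer to follow the wall or to switch infinitely often. For a target at rest, eight pieces always suffice. The least valid $N$ in Theorem~\ref{th:positive} is not determined here.

\appendix

\section{Proofs for Sections \ref{se:pre} and \ref{se:neg}}\label{ap:A}

\pf{Lemma \ref{le:center}}
Let $\psi=\varphi-\theta(t)$, and suppose first that $\psi\ge0$. For $0\le\tau\le\psi$, the angle $\varphi-\theta(t+\tau)$ lies in $[\psi-\tau,\psi+\tau]\subset[\psi-\tau,\pi-(\psi-\tau)]$. Its sine is therefore at least $\sin(\psi-\tau)$. Integration gives
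\[
x(t')\cdot m(\varphi)\ge x(t)\cdot m(\varphi)+1-\cos\psi=c(t)\cdot m(\varphi)+1.
\]
If $\psi<0$, apply the same estimate to $\theta(t-\tau)-\varphi$. $\square$

\pf{Lemma \ref{le:disk}}
Let $G=(|x|^2-1)/2$. Then $G(0)=\dot G(0)=0$ and $\ddot G=1-u\,x\cdot m(\theta)\ge1-|x|$. Hence $\ddot G+G\ge(|x|-1)^2/2$, and
\[
G(t)\ge\frac12\int_0^t\sin(t-\tau)\,(|x(\tau)|-1)^2\,d\tau\ge0\qquad(0\le t\le\pi).
\]
If $G(t)=0$, the path stays on the unit circle throughout $[0,t]$. $\square$

\pf{Lemma \ref{le:eight} for general arenas}
Intersect $K$ with a large closed disk containing a shortest feasible path, and take convex polygons decreasing to this set. By \cite{Agarwal}, each polygon contains a path of at most eight pieces, with the required ends, that is no longer than the shortest path in $K$. Along a subsequence the type is constant and the lengths of the pieces converge. The limit is the required path. $\square$

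\pf{Lemma \ref{le:three}}
Let the initial heading be $a$. On each of the three arcs the heading sweeps $[a,a+\psi]$ once at unit rate. The total displacement is therefore $3\int_a^{a+\psi}e$, the length is $3\psi$, and the final heading is $a+\psi$. $\square$

\pf{Lemma \ref{le:feasible}}
We have $h(0)=h'(0)=0$ and $h+h''\ge r_0$. Hence
\begin{equation}\label{eq:h}
h(\varphi)=\int_0^\varphi(h+h'')(\psi)\sin(\varphi-\psi)\,d\psi\ge r_0(1-\cos\varphi)\qquad(|\varphi|\le\pi).
\end{equation}
So $P$ contains the disk of radius $r_0$ centered at $(0,r_0)$. Convexity gives the following property:
\begin{quote}
$(*)$ Within the square $(-r_0,r_0)^2$, every point vertically above a point of $P$ is interior to $P$.
\end{quote}
For feasibility it suffices to show that $c\in P$ along $\Gamma^*$. On the wall parts and the left arcs, $c=q(\varphi)$ with $g(\varphi)=0$. On the right arc belonging to a gap, $c$ traces a concave graph from $q(a_k)$ to $q(b_k)$, by \eqref{eq:centers}. This graph lies above a chord of $P$ and within $2\varepsilon$ of the origin, so $(*)$ applies.

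The path ends at $q(\varepsilon)+m(\gamma)=E(T)$. Finally, $\nu T<2$ for small $\varepsilon$, so the target stays in the closed unit disk about $q(\varepsilon)\in P$. $\square$

\pf{Lemma \ref{le:local}}
Take any sequence of instances with $\varepsilon\to0$, and a competitor in each. A subsequence converges uniformly, in position and heading, to a path of some duration $t_\infty\le\gamma$ with
\[
x(t_\infty)=\bigl(1-\nu(\gamma-t_\infty)\bigr)m(\gamma).
\]
Since $\nu\gamma<2$, this point has norm less than $1$ unless $t_\infty=\gamma$. Lemma~\ref{le:disk} gives $t_\infty=\gamma$ and $\theta(\gamma)=\gamma$. Thus $t_f-\gamma$ and $t_f-\theta(t_f)$ are $o(1)$. The function $t-\theta(t)=\int_0^t(1-u)$ is nondecreasing, and it bounds $|c(t)|$ by \eqref{eq:centers}. This proves the estimates.

It remains to show that $c(t)\cdot m(\varphi)\le h(\varphi)$ for $|\varphi|\le\pi$. Put $\varphi_0=(\pi-\gamma)/4$. If $|\varphi|\ge\varphi_0$, the inequality follows from \eqref{eq:h} and $|c|\le\eta$.

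Let $|\varphi|<\varphi_0$. Extend the path to negative times along the unit circle about the origin, which lies in $K$. For $t\le\pi/4$ we have $|\varphi-\theta(t)|\le\pi/2$ and $t+\varphi-\theta(t)\le\varphi_0+\eta<t_f$. Lemma~\ref{le:center} then gives the inequality, because $K$ has support function $h+1$. For $t\ge\pi/4$ we have $0<\theta(t)-\varphi<\pi$, so $c\cdot m(\varphi)$ is nonincreasing by \eqref{eq:centers}. $\square$

\pf{Lemma \ref{le:key}}
Keep $\varphi_0=(\pi-\gamma)/4$. We first translate the competitor by $(0,\zeta)$, where $0<\zeta<\eta$. Until the last step, $c$ and $p$ refer to the translated path. By $(*)$, $c$ is now always interior to $Q$, and $|c|\le2\eta$.

With $\delta=\beta-\theta$, the equation $p=q(\alpha)+2m(\beta)$ reads
\begin{equation}\label{eq:qa}
q(\alpha)=c-4\sin(\delta/2)\,e(\theta+\delta/2).
\end{equation}
Projecting $q(\alpha)$ on $e(\alpha/2)$ also shows that
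\begin{equation}\label{eq:qlow}
|q(\alpha)|\ge2r_0|\sin(\alpha/2)|\qquad(|\alpha|\le\pi).
\end{equation}

\emph{Initial values.} At $t=0$, the right side of \eqref{eq:qa} is $(-2\sin\beta,\ \zeta-4\sin^2(\beta/2))$. As $\beta$ increases from $0$, this point reaches $\partial Q$ at some positive $\beta=O(\sqrt\zeta)$, with negative abscissa. By \eqref{eq:qlow}, it equals $q(\alpha)$ for some negative $\alpha=O(\sqrt\zeta)$.

\emph{Continuation.} We continue this solution in $t$ as long as
\begin{equation}\label{eq:strict}
\alpha<\theta<\beta,\qquad|\alpha|<\varphi_0,\qquad\delta<\varphi_0.
\end{equation}
These conditions imply $0<\beta-\alpha<\gamma+\eta+2\varphi_0<\pi$. The map $(\alpha,\beta)\mapsto q(\alpha)+2m(\beta)$ then has nonzero Jacobian $2r(\alpha)\sin(\beta-\alpha)$. So the solution is locally Lipschitz, and \eqref{eq:centers} gives
\begin{equation}\label{eq:triangle}
(1+u)\,e(\theta)=r(\alpha)\dot\alpha\,e(\alpha)+2\dot\beta\,e(\beta).
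\end{equation}
The vector $e(\theta)$ lies in the cone spanned by $e(\alpha)$ and $e(\beta)$, so $\dot\alpha,\dot\beta\ge0$. The triangle inequality now yields $1+u\le r(\alpha)\dot\alpha+2\dot\beta$, which says that $\dot D\ge0$.

By monotonicity, $\alpha$ and $\beta$ have limits at the end of the interval of continuation, and the weak forms of \eqref{eq:strict} hold there. We check that all of them are still strict. If $\theta=\beta$, then $c=q(\alpha)\in\partial Q$, which is impossible. If $\theta=\alpha$, then $c-q(\beta)=\int_\alpha^\beta(2-r)e$, so
\begin{equation}\label{eq:roll}
\bigl(c-q(\beta)\bigr)\cdot m(\beta)=\int_\alpha^\beta\bigl(2-r(\varphi)\bigr)\sin(\beta-\varphi)\,d\varphi\ge0.
\end{equation}
This is also impossible for an interior point of $Q$.

Next, $Q$ lies in the upper half-plane, so \eqref{eq:qa} gives $4\sin(\delta/2)\sin(\theta+\delta/2)\le2\eta$. If $\delta\ge4\eta$, then $\delta/4\le\theta+\delta/2\le\pi-\delta/4$. In either case $\delta=O(\sqrt\eta)$. Then \eqref{eq:qa} and \eqref{eq:qlow} give $\alpha=O(\sqrt\eta)$. Hence the solution extends to all of $[0,t_f]$, and these two bounds hold throughout.

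\emph{Removing the translation.} Let $\zeta\to0$. By Helly's selection theorem, the monotone functions $\alpha,\beta$ converge pointwise along a subsequence. The limits vanish at $0$ and satisfy (1)--(3) for the original competitor. $\square$

\pf{Theorem \ref{th:exact}}
\emph{Optimality.} Take a competitor, and evaluate $\alpha$, $\beta$, $\delta=\beta-\theta$ and $D$ at $t_f$. Put
\[
A=s(\alpha)-s(\varepsilon),\qquad B=\beta+\delta-\gamma,\qquad\kappa=2-2\cos\delta,\qquad\tau=T-t_f.
\]
Then $\kappa,\tau\ge0$ and $D=A+B+\tau\ge0$. Since $m(\beta+\delta)+m(\beta-\delta)=2\cos\delta\,m(\beta)$,
\[
x(t_f)=q(\alpha)+2m(\beta)-m(\beta-\delta)=q(\alpha)+m(\gamma+B)+\kappa\,m(\beta).
\]
Equate this with $E(t_f)=q(\varepsilon)+(1-\nu\tau)m(\gamma)$. The numbers $\alpha$, $\varepsilon$, $B$ and $\beta-\gamma$ are all $o(1)$, so
\begin{equation}\label{eq:end}
A\,e(0)+B\,e(\gamma)+(\kappa+\nu\tau)\,m(\gamma)=o(1)\,(|A|+|B|+\kappa).
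\end{equation}
As $e(0)$ and $e(\gamma)$ are linearly independent, $|A|+|B|=O(\kappa+\tau)$. Take the scalar product of \eqref{eq:end} with $e(\gamma/2)$, and substitute $A+B=D-\tau$:
\[
D\cos\frac\gamma2+\kappa\sin\frac\gamma2+\tau\Bigl(\nu\sin\frac\gamma2-\cos\frac\gamma2\Bigr)=o(1)\,(\kappa+\tau).
\]
The three coefficients on the left are positive constants, by \eqref{eq:gamma}. For small $\varepsilon$ it follows that $D=\kappa=\tau=0$, and then $A=B=0$. Thus every competitor satisfies
\begin{equation}\label{eq:equal}
t_f=T,\qquad D\equiv0,\qquad\alpha(T)=\varepsilon,\qquad\beta(T)=\theta(T)=\gamma.
\end{equation}
With Lemma~\ref{le:feasible}, this proves that $t_m=T$.

\emph{Uniqueness.} Assume (H3). By \eqref{eq:equal}, $s(\alpha)+2\beta=t+\theta$. Both terms on the left are nondecreasing, so $\alpha$ and $\beta$ are Lipschitz. Almost everywhere we therefore have \eqref{eq:triangle} and
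\begin{equation}\label{eq:speed}
1+u=r(\alpha)\dot\alpha+2\dot\beta.
\end{equation}
Subtracting the scalar product of \eqref{eq:triangle} with $e(\theta)$ gives
\[
r(\alpha)\dot\alpha\,\bigl(1-\cos(\theta-\alpha)\bigr)+2\dot\beta\,\bigl(1-\cos(\beta-\theta)\bigr)=0.
\]
So $\alpha$ is locally constant where $\alpha<\theta$, and $\beta$ is locally constant where $\theta<\beta$. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Hence \eqref{eq:speed} gives, almost everywhere,
\begin{equation}\label{eq:u}
u=\begin{cases}
1&\text{where }\alpha<\theta=\beta,\\
-1&\text{where }\alpha<\theta<\beta,\\
1&\text{where }\alpha=\theta<\beta\text{ and }r(\alpha)=2.
\end{cases}
\end{equation}
Moreover, $c\in P$ implies $(c-q(\beta))\cdot m(\beta)\le-g(\beta)$. Comparing with \eqref{eq:roll}, we get
\begin{equation}\label{eq:gap}
\alpha=\theta<\beta\quad\Longrightarrow\quad g(\beta)=0\ \text{ and }\ r\equiv2\text{ on }[\alpha,\beta].
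\end{equation}

Suppose that $\alpha=\beta=\varphi$ at a time $t$. Then $\varphi\le\varepsilon$, $\theta=\varphi$ and $t=s(\varphi)+\varphi$. Also $c=q(\varphi)\in P$, so $g(\varphi)=0$. The competitor thus agrees with $\Gamma^*$ at all such times, including $t=0$. Now let $J$ be a component of $\{\alpha<\beta\}$. Let $t_1$ be its left endpoint and $\varphi_1=\alpha(t_1)=\beta(t_1)$.

If $\varphi_1=\varepsilon$, then $T-t_1=\gamma-\varepsilon=\theta(T)-\theta(t_1)$. So $u=1$ on $[t_1,T]$, as for $\Gamma^*$.

If $\varphi_1<\varepsilon$, then $\theta=\alpha$ somewhere in $J$. Otherwise $\alpha\equiv\varphi_1$ on $J$, and $J$ could end neither at $T$ nor at a time with $\alpha=\beta$. Let $t^*$ be the infimum of the times in $J$ with $\theta=\alpha$. At any such time near $t_1$, \eqref{eq:gap} and (H3) make $\beta$ equal to some $b_k>\varphi_1$. The $b_k$ accumulate only at $\varepsilon$, so continuity of $\beta$ gives $t^*>t_1$. Then $\alpha(t^*)=\varphi_1$. Using \eqref{eq:gap}, (H3) and $g(\varphi_1)=0$, we find that $\varphi_1=a_k$ and $\beta(t^*)=b_k$ for some $k$.

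On $(t_1,t^*)$ we have $\alpha<\theta$, and $\beta-\theta$ increases wherever it is positive. By \eqref{eq:u}, the path turns left from heading $a_k$ to $b_k$, and then right back to $a_k$. After $t^*$, as long as $\theta<b_k$, the function $\theta-\alpha$ decreases wherever it is positive, so it stays zero. By \eqref{eq:u}, the path turns left until $\alpha=\theta=\beta=b_k$, where $J$ ends. The competitor therefore agrees with $\Gamma^*$ on $J$ as well. $\square$

\pf{Theorem \ref{th:negative}}
For (1), apply Theorem~\ref{th:exact} with no gaps, $r\equiv r_0=R-1$ and $g\equiv0$.

For (2), take $r_0=1$, a small $\varepsilon$, and an infinite family of gaps. Every closed subset of a circle is the zero set of a smooth nonnegative function. So there is a smooth $\pi$-periodic $f\ge0$ whose zero set, modulo $\pi$, is $\{\varepsilon\}\cup\bigcup_k[a_k,b_k]$. There is also a smooth $2\pi$-periodic $g_1\ge0$ that is positive exactly on the gaps, modulo $2\pi$. For all small $\mu>0$, the functions $r=2-\mu f$ and $g=\mu g_1$ satisfy (H1)--(H3). As $\mu\to0$, the radius of curvature \eqref{eq:radius} tends to $3$ in $C^\infty$. Theorem~\ref{th:exact} and Lemma~\ref{le:feasible} complete the proof. $\square$

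\section{Proofs for Section \ref{se:pos}}\label{ap:B}

For $j=1,3$, let $K_j$ be the closed convex set of centers of the disks of radius $j$ contained in $K$. Put $d(z)=\operatorname{dist}(z,K_3)$. Then $K=\{d\le3\}$ and $K_1=\{d\le2\}$.

Outside $K_3$, the function $d$ has gradient $n(z)=(z-\Pi z)/d(z)$, where $\Pi$ is the nearest-point projection onto $K_3$. Both $z\mapsto z-\Pi z$ and the projection onto a disk of radius $2$ are $1$-Lipschitz. Therefore
\begin{equation}\label{eq:lip}
|n(z)-n(z')|\le|z-z'|/2\qquad\text{if }d(z),d(z')\ge2.
\end{equation}

We also need a length formula. Consider a path made of left arcs and of right arcs of lengths $\psi_i<\pi$, with total change of heading $\Delta\theta$. By \eqref{eq:centers}, the $i$th right arc moves $c$ through a chord of length $l_i=4\sin(\psi_i/2)$. The length of the path is
\begin{equation}\label{eq:length}
\Delta\theta+2\sum_i\psi_i=\Delta\theta+\sum_i4\arcsin(l_i/4).
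\end{equation}

\pf{Lemma \ref{le:top}}
Regard $w=\sin\theta$ as a function of the abscissa $\xi\in[\xi_0,\xi_1]$, with end values $w_0,w_1$. Then $dw/d\xi=u$, and the slope of the graph is the increasing function $\Phi(w)=w/\sqrt{1-w^2}$. For $w_0+\xi_0\le\lambda\le w_1+\xi_1$, put
\[
W_\lambda(\xi)=\min\bigl\{w_0+\xi-\xi_0,\ \max\{\lambda-\xi,\ w_1+\xi-\xi_1\}\bigr\}.
\]
This function has the same end values as $w$, and successive slopes $1,-1,1$. At the least $\lambda$ we have $W_\lambda\le w$, and at the greatest we have $W_\lambda\ge w$. So some $\lambda$ gives $\int\Phi(W_\lambda)=\int\Phi(w)$. It defines an $\LL\RR\LL$ graph with the required ends.

We have $W_\lambda\ge w$ where $w+\xi\le\lambda$, and $W_\lambda\le w$ where $w+\xi\ge\lambda$. Since $w+\xi$ is nondecreasing, the difference of heights is first nondecreasing and then nonincreasing. It vanishes at both ends, so it is nonnegative. $\square$

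\pf{Lemma \ref{le:short}}
Choose coordinates with $x(0)=0$ and $\theta(0)=0$. The given path is a graph over $[0,\xi_1]$, where $\xi_1\le1/100$. Let $\mathcal G$ be the set of all paths that are graphs over this interval and have the same end configurations. They all satisfy $|\sin\theta|\le1/100$ and lie in the open disk $V$ of radius $1/50$ about the origin. By the Arzel\`a--Ascoli theorem, $\mathcal G$ has a longest feasible member $\Gamma^+$.

\emph{Step 1: position of the wall.} After a reflection if necessary, the following hold:
\begin{description}
\item[(a)] a member of $\mathcal G$ that lies on or above a feasible member is feasible;
\item[(b)] if a feasible member touches the wall at an interior time, then $n(x)=m(\theta)$ there.
\end{description}
This is trivial if $V\subset K$. Otherwise $d>2$ on $V$, and \eqref{eq:lip} gives $|n-n(0)|\le1/100$ on $V$. If the first coordinate of $n(0)$ has modulus at least $1/2$, then $d$ is strictly monotone along every member of $\mathcal G$. All members are then feasible and have no interior contact. In the remaining case, the second coordinate of $n$ has a fixed sign on $V$, and we reflect to make it negative. Then $d$ decreases upward, which gives (a). At an interior contact $n\perp e(\theta)$, which gives (b).

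\emph{Step 2: between contacts.} Suppose that $\Gamma^+$ has interior contacts, and let $t_1,t_2$ be the infimum and supremum of their times. We show that the top path of the part over $[t_1,t_2]$ is at least as long as that part.

Write $c_i=c(t_i)$ and $\theta_i=\theta(t_i)$. By \eqref{eq:centers}, the abscissa of $c$ is nondecreasing. If it is constant on $[t_1,t_2]$, the part is a left arc and there is nothing to prove. Otherwise, (b) shows that $c_1$ and $c_2$ lie, in this order, on the lower boundary of $K_1$, with outer normals $m(\theta_1)$ and $m(\theta_2)$. Between them this boundary is a convex graph $\Sigma$, so $\theta_1\le\theta_2$. By \eqref{eq:lip}, the curvature of $\Sigma$ is at most $1/2$.

Let $t\in[t_1,t_2]$ and $\varphi\in[\theta_1,\theta_2]$. Since $t-\theta(t)$ is nondecreasing, $t+\varphi-\theta(t)\in[t_1,t_2]$. Lemma~\ref{le:center} shows that $c(t)$ lies on or above the tangent to $\Sigma$ with outer normal $m(\varphi)$. Hence $c(t)$ lies on or above $\Sigma$.

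Take the circle of radius $2$ through $c_1,c_2$ whose center $O$ lies above them. Then $\Sigma$ lies on or above the short arc $c_1c_2$ of this circle. Indeed, the sine of the slope angle of $\Sigma$ minus that of the arc is nonincreasing in $\xi$, and the last argument in the proof of Lemma~\ref{le:top} applies. The chord $c_1c_2$ is nearly horizontal and $|c(t)-c_1|\le1/25$, so $c(t)$ is lower than $O$. It follows that $|c(t)-O|\le2$. As $c=p-2m(\theta)$, this is equivalent to
\[
|p-O|^2\le4\,(p-O)\cdot m(\theta).
\]
Along both the part and its top path, $p-O$ stays near $(0,-4)$, so it has a single-valued polar angle $\omega$. Along the part, \eqref{eq:centers} gives
\[
\dot\omega=(1+u)\,\frac{(p-O)\cdot m(\theta)}{|p-O|^2}\ge\frac{1+u}{4}.
\]
Its length is therefore at most $4\Delta\omega-(\theta_2-\theta_1)$, a number determined by the end configurations. The top path attains this number, because $|c-O|=2$ on its left arcs and $1+u=0$ on its right arc. By (a), we may assume that $\Gamma^+$ has type $\LL\RR\LL$ on $[t_1,t_2]$.

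\emph{Step 3: away from the wall.} Consider a compact subpath of $\Gamma^+$ that avoids the wall. It has maximal duration among the paths with the same ends in the open set $\{x\in\operatorname{int}K,\ |\theta|<\pi/2\}$. Pontryagin's principle \cite{Pontryagin} gives a constant vector $\lambda$, a constant $\lambda_0\ge0$ and a function $\sigma$, not all zero, with
\[
\dot\sigma=\lambda\cdot m(\theta),\qquad\sigma u=|\sigma|,\qquad\lambda\cdot e(\theta)+|\sigma|+\lambda_0=0.
\]
The last equation excludes $\lambda=0$. Normalize $\lambda=-e(\varphi)$, so that
\[
|\sigma|=\cos(\theta-\varphi)-\lambda_0,\qquad\dot\sigma=-\sin(\theta-\varphi).
\]
If $\lambda_0=1$, the subpath is straight, and a small bulge would lengthen it. So $\lambda_0<1$, and the zeros of $\sigma$ are simple. The subpath consists of alternating left and right arcs. On each arc between two switches, the heading sweeps the same interval with endpoints $\varphi\pm\arccos\lambda_0$.

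Suppose that there are five consecutive arcs. By symmetry, let their type be $\LL\RR\LL\RR\LL$. By \eqref{eq:centers}, the three left centers are collinear and equally spaced. Slide the middle one slightly along their line, keeping the heading range of each right arc centered at $\varphi$. This gives a nearby feasible path of the same type with the same ends. In \eqref{eq:length}, the sum $l_1+l_2$ is unchanged while now $l_1\ne l_2$. By strict convexity of $\arcsin$ on $(0,1)$, the new path is longer, a contradiction.

So every compact subpath avoiding the wall has at most four arcs. The same then holds for the whole parts before $t_1$ and after $t_2$, or for all of $\Gamma^+$ if it has no interior contact. Thus $\Gamma^+$ has at most $4+3+4=11$ pieces.

\emph{Step 4: intermediate lengths.} Lemma~\ref{le:eight} gives a shortest feasible path $\Gamma^-$ with the same ends and at most eight pieces. Its length is at most $1/100$, so it belongs to $\mathcal G$.

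In either of $\Gamma^\pm$, replace the part over $[0,\xi]$ by its top path. The result is feasible by (a) and has at most $14$ pieces. By \eqref{eq:length}, its length is continuous in $\xi$, and the two families have equal lengths at $\xi=\xi_1$. Together they attain every length between those of $\Gamma^-$ and $\Gamma^+$, including the given one. $\square$

\pf{Lemma \ref{le:free}}
Suppose that $d(c)>2$ and $d(p)>2$ throughout $[2,8]$. Then $1<d(x)\le3$ on this interval. Fix a time in it, and put $n_0=n(x)$. After a reflection if necessary, $n_0\cdot m(\theta)\ge0$.

Write $n(c)=m(\varphi)$ with $|\varphi-\theta|\le\pi$. Every $z\in K$ satisfies
\[
z\cdot m(\varphi)\le c\cdot m(\varphi)-d(c)+3<c\cdot m(\varphi)+1.
\]
Lemma~\ref{le:center} therefore forces $|\varphi-\theta|>\pi/2$, that is, $n(c)\cdot m(\theta)<0$. Expanding in the basis $e(\theta),m(\theta)$ gives $n_0\cdot n(c)\le|n_0\cdot e(\theta)|$. Since $\Pi x\in K_3$,
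\[
2<d(c)\le(c-\Pi x)\cdot n(c)=\bigl(d(x)n_0-m(\theta)\bigr)\cdot n(c)\le3|n_0\cdot e(\theta)|+1.
\]
So the derivative of $d(x(t))$, which is continuous, has modulus greater than $1/3$ throughout $[2,8]$. Then $d(x)$ changes by more than $2$, a contradiction. $\square$

\pf{Theorem \ref{th:positive}}
A path of length at most $700$ splits into at most $70000$ parts to which Lemma~\ref{le:short} applies. This gives fewer than $10^6$ pieces.

For a longer path, take the time $t_0\le8$ from Lemma~\ref{le:free}, and treat the part over $[0,t_0]$ in the same way. By symmetry, assume that $c(t_0)\in K_1$. Replace the remainder by a shortest feasible path $\Gamma$ with the same ends and at most eight pieces. This saves a length $X\ge0$, which we must restore.

Suppose that $X\ge6\pi$. Write $X=6\pi+2\pi k+4l$, with an integer $k\ge0$ and $0\le l<\pi/2$. The convex set $K_1$ contains a disk of radius $2$, so it contains a point $c'$ at distance $l$ from $c(t_0)$. The convex hull of the unit disks about $c(t_0)$ and $c'$ lies in $K$ and has perimeter $2\pi+2l$. At time $t_0$, insert $k+1$ full turns about $c(t_0)$. Interrupt them, at a point of tangency, by two laps around this hull. This adds length $X$ and at most nine pieces.

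Suppose that $X<6\pi$. Then $\Gamma$ is longer than $8\cdot78$. Its arcs are shorter than $2\pi$, so it contains a segment of length $78$, which we take to be $[0,78]\times\{0\}$. Each end is within distance $3$ of a point of $K_3$. The segment joining these two points lies in $K_3$, has ordinates in $[-3,3]$, and covers the abscissas $[3,75]$. Over one half of $[3,75]$ its ordinate keeps one sign, say nonnegative. So $K$ contains a rectangle of length $36$ and height $3$ whose base lies on $\Gamma$.

For $0\le\psi\le\pi/2$, the bulge $\LL_\psi\RR_{2\psi}\LL_\psi$ spans at most $4$ horizontally and $2$ vertically, and it adds length $4(\psi-\sin\psi)$. Nine consecutive bulges fit in the rectangle. Since $9(2\pi-4)>6\pi$, a suitable $\psi$ adds exactly $X$, with at most $28$ more pieces. In both cases the total is below $10^6$.

Applying the result to a solution of the MTIP preserves the intercept time and the intercept point, which proves the last assertion. $\square$

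\end{document}
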